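\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\hX}{\widehat{\boldsymbol X}}
\newcommand{\defeq}{\triangleq}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}
\title{Impossibility Results for Non-Adaptive Group Testing\\ via a Short Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the impossibility result of Agarwal, Jaggi and Mazumdar for noiseless non-adaptive group testing in the linear regime. Here each of $n$ items is defective independently with a fixed probability $\delta\in(0,1)$, and the defective set must be recovered exactly from $t$ tests. An induction on $n$ shows that every scheme succeeds with probability at most $c^{\,n-t}$, for an explicit $c=c(\delta)<1$. Consequently, for any fixed error probability $\epsilon<1$, only a bounded number of tests can be saved over individual testing. This implies their asymptotic bound for every $\delta$ and $\epsilon$. It also contains the later converse of Aldridge and, for fixed $\delta$ and independent defectives, the strong converse of Bay, Price and Scarlett. The proof uses no entropy, correlation or concentration inequality.
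\end{abstract}

\section{Introduction}

Group testing is an estimation problem in which each measurement is a logical OR. Some of $n$ items are defective, and a test on a pool of items reports whether the pool contains a defective. The task, which goes back to Dorfman~\cite{dorfman}, is to find all the defectives with a small number $t$ of tests; see~\cite{survey} for a survey. We consider the following version.

\begin{enumerate}
\item {\bf Tests:} The pools are all chosen in advance, and the outcomes are noiseless.
\item {\bf Recovery:} The decoder must output the exact defective set, except with probability at most $\epsilon$.
\item {\bf Defectives:} Items are defective independently with probability $\delta\in(0,1)$, and $\delta$ does not depend on $n$ (the \emph{linear regime}).
\end{enumerate}

Individual testing succeeds with $t=n$. The classical counting bound (see, e.g., \cite{chan}) is $t/n\ge H(\delta)-\epsilon$, where $H$ is the binary entropy function in bits. Agarwal, Jaggi and Mazumdar improved on it by means of the Madiman--Tetali inequalities~\cite{mt}. Their main theorem~\cite[Theorem~7]{ajm} states that, asymptotically in $n$,
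\begin{equation}\label{eq:ajm}
t/n\ \ge\ g_\delta^{-1}\bigl(H(\delta)-\epsilon\bigr),
\end{equation}
for an explicit function $g_\delta$ that we recall in Section~\ref{sec:general}.

Two later works are closest to ours; see Table~\ref{tab:results}. Aldridge~\cite{aldridge} showed that $t<n$ forces the error probability to be at least some $\epsilon_0(\delta)>0$. He calls an item \emph{totally disguised} if each test containing it contains some other defective. Using the FKG inequality and an average over the items, he finds one item that is totally disguised with constant probability. This short argument gives~\eqref{eq:ajm} for $\epsilon<\epsilon_0(\delta)$.

Bay, Price and Scarlett~\cite{bps}, building on Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{cghl}, proved that $t\ge(1-o(1))n$ for every fixed $\epsilon<1$.\footnote{They state this for $\delta\le 1/2$, and remark that $1/2$ can be replaced by any constant below $1$. Their theorem also covers sublinear regimes, which we do not treat.} Theirs is the simplest earlier route we know to~\eqref{eq:ajm} over the whole range of $\epsilon$. It discards large tests and items that lie in many tests. It then applies Aldridge's estimate repeatedly to extract many items with disjoint neighborhoods, while controlling the ratio of tests to items, and ends with a Chernoff bound.

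\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|L{2.8cm}|L{2.0cm}|L{3.7cm}|L{5.2cm}|}
\hline
Source & Error & Converse & Tools\\ \hline
Counting bound & any $\epsilon$ & $t/n\ge H(\delta)-\epsilon$ & Fano\\ \hline
Agarwal et al.~\cite{ajm} & any $\epsilon$ & \eqref{eq:ajm}, as $n\to\infty$ & Fano, Madiman--Tetali, a correlation lemma, convexity\\ \hline
Aldridge~\cite{aldridge} & $\epsilon<\epsilon_0(\delta)$ & $t\ge n$ & FKG, averaging\\ \hline
Bay et al.~\cite{bps} & fixed $\epsilon<1$ & $t\ge(1-o(1))n$ & FKG, averaging, truncation, greedy extraction, Chernoff\\ \hline
Theorem~\ref{thm:main} & any $\epsilon<1$ & $t\ge n-K(\delta)\ln\frac1{1-\epsilon}$ & induction on $n$\\ \hline
\end{tabular}
\caption{Converses for noiseless non-adaptive exact recovery, with independent defectives and fixed $\delta$.}
\label{tab:results}
\end{table}

\subsection{Our Contributions and Techniques}

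We prove that the success probability is at most $c^{\,n-t}$ for some $c=c(\delta)<1$ (Theorem~\ref{thm:success}). The bound~\eqref{eq:ajm} follows in a few lines (Theorem~\ref{thm:main}).

The proof keeps track of the \emph{saving} $n-t$. If we reveal the status of a few items, and delete them together with the tests whose outcomes they settle, we obtain a smaller instance of the same problem. Now take an arbitrary item.

\begin{enumerate}
\item {\bf It is tested alone.} Revealing it removes one item and at least one test, so the saving does not fall.
\item {\bf It lies in many tests.} Revealing it lowers the saving by at most one. With probability $\delta$ it is defective and all its tests disappear, which compensates for that loss.
\item {\bf It lies in few tests, and is never alone.} Choose one other item from each of its tests. With constant probability these are all defective, and the decoder has to guess. This compensates for removing the item and the chosen ones.
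\end{enumerate}

Since any item will do, there is no need to search for a good one, and large tests need no special treatment.

The ingredients have precedents. Deleting an individual test with its item, and forcing a guess on a totally disguised item, are both from~\cite{aldridge}; the probability of being totally disguised is already estimated in~\cite[Lemma~4]{ajm}. Revealing the items that lie in many tests is a preprocessing step in~\cite{bps}, which follows~\cite{cghl}. In zero-error testing, an induction that deletes a heavy column with its rows underlies Bassalygo's bound for disjunct matrices (see~\cite{dr} and \cite[Chapter~7]{dh}). Our contribution is the induction hypothesis $c^{\,n-t}$, which each of the three steps preserves. To our knowledge this bound has not been stated before.

Section~\ref{sec:results} contains the proofs, Section~\ref{sec:discussion} compares the result with earlier bounds, and Section~\ref{sec:future} poses two questions.

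\section{Impossibility Results in the Linear Regime}\label{sec:results}

\subsection{Notation and Model}

Let $[n]\defeq\{1,\dots,n\}$. The vector $\bX=(X_1,\dots,X_n)$ has independent $\mathrm{Bernoulli}(\delta)$ entries, and item $i$ is defective when $X_i=1$. For $B\subseteq[n]$, write $\bX_B\defeq(X_j)_{j\in B}$.

A \emph{scheme} consists of tests $R_1,\dots,R_t\subseteq[n]$ (the rows of the testing matrix) and a decoder. Empty and repeated tests are allowed. Test $l$ has outcome $Y_l\defeq\bigvee_{j\in R_l}X_j$, and the decoder maps $\bY=(Y_1,\dots,Y_t)$ to an estimate $\hX\in\{0,1\}^n$. The error probability is $\Pr(\hX\ne\bX)$. We take schemes to be deterministic. The results extend to randomized schemes with $t$ tests by conditioning on their randomness in Theorem~\ref{thm:success}.

\subsection{Upper Bound on the Success Probability}

Define
\begin{equation}\label{eq:constants}
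D\defeq\lceil 2/\delta\rceil,\qquad c\defeq\bigl(1-\delta^D(1-\delta)\bigr)^{1/D}\in(0,1).
\end{equation}
Since $c^D\ge 1/2$, we have $\delta(1-c^D)=\delta(1-c)(1+c+\dots+c^{D-1})\ge(1-c)\,\delta D/2\ge 1-c$. That is,
\begin{equation}\label{eq:heavy}
1-\delta+\delta c^D\le c .
\end{equation}

\begin{theorem}\label{thm:success}
Let each of $n$ items be defective independently with probability $\delta\in(0,1)$, and let $c$ be as in~\eqref{eq:constants}. Every non-adaptive scheme with $t$ tests satisfies
\[
\Pr(\hX=\bX)\le c^{\,n-t}.
\]
\end{theorem}

\begin{proof}
We use induction on $n$, for all $t\ge0$ at once. For $n=0$ the right side is at least $1$, so let $n\ge1$.

For nonempty $B\subseteq[n]$, let $E_B$ be the event that $\hX$ is correct outside $B$. Given $x\in\{0,1\}^B$, call a test \emph{settled} if it is contained in $B$ or contains some $j\in B$ with $x_j=1$. Conditionally on $\bX_B=x$, the settled tests have constant outcomes, every other test $R_l$ acts as the test $R_l\setminus B$, and the items outside $B$ keep their distribution. So the decoder, restricted to $[n]\setminus B$, is a decoder for $n-|B|$ items that uses only the unsettled tests. By the induction hypothesis, if at least $s$ tests are settled, then
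\begin{equation}\label{eq:reveal}
\Pr(E_B\mid\bX_B=x)\le c^{\,(n-|B|)-(t-s)}.
\end{equation}
Note that $\hX=\bX$ implies $E_B$. Fix any item $i$.

\smallskip
\emph{Case 1: some test equals $\{i\}$.} Take $B=\{i\}$. That test is settled for both values of $X_i$, so~\eqref{eq:reveal} gives $\Pr(E_B)\le c^{\,n-t}$.

\smallskip
\emph{Case 2: $i$ lies in at least $D$ tests.} Take $B=\{i\}$. These tests are all settled when $X_i=1$, so by~\eqref{eq:reveal} and~\eqref{eq:heavy},
\[
\Pr(E_B)\le(1-\delta+\delta c^D)\,c^{\,n-t-1}\le c^{\,n-t}.
\]

\emph{Case 3: neither holds.} From each test containing $i$, choose an item other than $i$. Let $A$ be the (possibly empty) set of chosen items and let $B=A\cup\{i\}$, so that $|B|\le D$. Let $G$ be the event that all items of $A$ are defective; then $\Pr(G)\ge\delta^{D-1}$.

On $G$, changing $X_i$ changes no test outcome. Hence the event $E_B\cap G$, and the value of $\widehat X_i$ on that event, are determined by $(X_j)_{j\ne i}$, which is independent of $X_i$. On that event the decoder therefore errs at $i$ with conditional probability at least $\min\{\delta,1-\delta\}\ge\delta(1-\delta)$. Thus
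\begin{align*}
\Pr(\hX=\bX)&\le\Pr(E_B\setminus G)+\bigl(1-\delta(1-\delta)\bigr)\Pr(E_B\cap G)\\
&\le\bigl(1-\delta(1-\delta)\Pr(G)\bigr)\,c^{\,n-t-D}\\
&\le\bigl(1-\delta^D(1-\delta)\bigr)\,c^{\,n-t-D}\;=\;c^{\,n-t}.
\end{align*}
The second line uses~\eqref{eq:reveal} with $s=0$ and $|B|\le D$, and the fact that $\bX_B$ determines $G$.
\end{proof}

\subsection{Lower Bound for a General Testing Matrix}\label{sec:general}

We recall the function in~\eqref{eq:ajm}. For $T\ge0$, let
\[
g_{\delta,1}(T)\defeq T\,H(\delta),
\]
and for integers $k\ge2$, let
\[
g_{\delta,k}(T)\defeq T(1-\delta)H\bigl((1-\delta)^{k-1}\bigr)+\frac{H(\delta)-u\,H(\delta/u)}{k},
\]
where $u\defeq\delta+(1-\delta)\bigl(1-(1-\delta)^{k-1}\bigr)^{kT}$. Put $g_\delta(T)\defeq\max_{k\ge1}g_{\delta,k}(T)$. For the inverse we take $g_\delta^{-1}(y)\defeq\sup\{T\ge0:g_\delta(T)\le y\}$, with $\sup\emptyset\defeq0$. This is at least as large as any solution of $g_\delta(T)=y$.

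\begin{remark}
The statement of~\cite[Theorem~7]{ajm} prints $\min_k$ in the definition of $g_\delta$. This is a misprint for the $\max_k$ in the derivation directly before it. Indeed $g_{\delta,k}(T)\to0$ as $k\to\infty$ for every $T$, so with a minimum no finite $T$ would reach a positive value of $H(\delta)-\epsilon$, and even individual testing would be excluded.
\end{remark}

\begin{theorem}\label{thm:main}
Let each of $n\ge1$ items be defective independently with probability $\delta\in(0,1)$, and put $K=K(\delta)\defeq1/\ln(1/c)$. If a non-adaptive scheme with $t$ tests has error probability at most $\epsilon\in[0,1)$, then
\begin{equation}\label{eq:saving}
t\ \ge\ n-K\ln\frac1{1-\epsilon}.
\end{equation}
In particular, for all $n\ge K/(1-\epsilon)$,
\begin{equation}\label{eq:final}
t/n\ \ge\ 1-\epsilon\ \ge\ g_\delta^{-1}\bigl(H(\delta)-\epsilon\bigr).
\end{equation}
\end{theorem}

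\begin{proof}
Theorem~\ref{thm:success} gives $1-\epsilon\le c^{\,n-t}$, which is~\eqref{eq:saving}. Since $\ln\frac1{1-\epsilon}\le\frac{\epsilon}{1-\epsilon}$, we get $n-t\le\epsilon n$ whenever $n\ge K/(1-\epsilon)$. Finally, if $g_\delta(T)\le H(\delta)-\epsilon$, then the term $k=1$ gives $TH(\delta)\le H(\delta)-\epsilon$. As $0<H(\delta)\le1$, this implies $T\le1-\epsilon$.
\end{proof}

This proves~\eqref{eq:ajm}, and the asymptotics are uniform in $\epsilon$. Indeed, if $n<K/(1-\epsilon)$ then $1-\epsilon-K/n<0$. So $t/n\ge g_\delta^{-1}(H(\delta)-\epsilon)-K/n$ for every $n\ge1$ and every $\epsilon<1$, even when $\epsilon$ depends on $n$.

\section{Discussion and Comparison}\label{sec:discussion}

For $t<n$, Theorem~\ref{thm:success} gives error probability at least $1-c$. This is Aldridge's theorem~\cite{aldridge} with a different constant. For $t\le(1-\eta)n$, with $\eta>0$ fixed, it gives success probability at most $c^{\,\eta n}$. This is the strong converse of~\cite{bps} for fixed $\delta$ and independent defectives, with an exponential rate. More generally, the success probability tends to zero whenever $n-t\to\infty$, however slowly.

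The dependence on $n-t$ is of the right form. Testing $t\le n$ items individually and guessing the others succeeds with probability $\max\{\delta,1-\delta\}^{n-t}$. For fixed $\delta$, the optimal success probability is therefore $e^{-\Theta(n-t)}$, uniformly over $0\le t\le n$.

The adaptivity gap of~\cite{ajm} also follows. For even $n$, the adaptive pairing algorithm in~\cite{ungar} makes no errors and uses $\frac n2\bigl(3-(1-\delta)-(1-\delta)^2\bigr)$ tests on average. This saves a constant fraction of the tests for every $\delta<(3-\sqrt5)/2$. By~\eqref{eq:saving}, a non-adaptive scheme with fixed $\epsilon<1$ saves only a bounded number.

Our argument does not prove the intermediate entropy estimate $H(\bY)\le n\,g_\delta(t/n)$ of~\cite{ajm}, and does not depend on it. In particular, it avoids the step there that passes from constant to mixed row weights by evaluating the maximum of a concave function on a simplex at a vertex, which concavity alone does not justify. Like~\eqref{eq:ajm}, the conclusion~\eqref{eq:final} is a statement about large $n$. The constant $K$ is large when $\delta$ is small, and for moderate $n$ the counting bound can be better than~\eqref{eq:saving}.

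\section{Future Work}\label{sec:future}

We chose the constants for brevity. They give $\ln K=O(\delta^{-1}\ln(1/\delta))$ as $\delta\to0$, while the threshold in~\cite{bps} suggests that the best constant in~\eqref{eq:saving} has logarithm about $(\ln2)^2/\delta$. Can a refinement of Case~3 reach this value?

The induction also relies on independence, since the unrevealed items must keep their distribution. It would be interesting to find an equally short proof when the defective set is uniform among the sets of size $\lfloor\delta n\rfloor$.

\end{document}
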